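# Conservative Peng's Q(λ) from One Telescoping Identity: Short Proofs and a Corrected Sub-Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained analysis of Conservative Peng's Q(λ) (CPQL). Kim and Oh (2026) state three guarantees for this algorithm: a lower bound on the value function, improvement over the behavior policy, and a bound on the sub-optimality gap. We prove the first two as stated in their main text. **The third cannot be proved as stated, because it is false.** A five-state example violates it for every $\lambda\in[0,1)$, every discount factor $\gamma\in(0,1)$, and every conservatism parameter $\alpha>0$. We prove a corrected bound of the same form, which the example attains asymptotically. Our proofs cover sampling error, where the published improvement guarantee also needs a correction. They rest on a closed form for the critic and one telescoping identity.

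## 1 Introduction

Offline reinforcement learning (RL) selects a policy from previously collected data. The values of rarely observed actions are unreliable, so conservative Q-learning (CQL) (Kumar et al., 2020) lowers them by a penalty. Kim and Oh (2026) combine this penalty with the multi-step Peng's Q(λ) (PQL) operator and call the result CPQL.

Their analysis uses two quoted propositions and five technical lemmas. Most of the work goes into perturbing the multi-step operator and bounding distances between state visitation distributions. Yet the conclusions concern only the fixed point of the critic. This suggests a question:

> *Can the guarantees for CPQL be read directly from its fixed point?*

We show that they can, after two statements are corrected. At the fixed point, CPQL evaluates a mixture policy under a penalized reward. Every remaining comparison is between two discounted sums, and telescoping reduces it to a calculation at a single state. We obtain the following results.

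- **Lower bound.** We prove Theorem 1 of Kim and Oh at full strength, with and without sampling error. Our sufficient threshold for $\alpha$ is theirs multiplied by $(1-\gamma)(1-\gamma\lambda)$.
- **Policy improvement.** We prove their Theorem 2 as stated in the main text. Its finite-sample version averages one error term under the wrong policy. We correct this and show that the printed version can fail.
- **Sub-optimality.** We disprove their Theorem 3, with and without sampling error. It becomes true when one state-dependent penalty is replaced by its maximum over states. We prove a stronger form of this repair that is asymptotically tight.

## 2 Related Work

**Conservative Value Estimation.** Kumar et al. (2020, Theorems 3.2, 3.5 and 3.6) identify the CQL value with a $\chi^2$-penalized return and obtain policy improvement by comparing its maximizer with the behavior policy. Kim and Oh (2026) extend the penalized formula to mixtures. They also bound the sub-optimality gap by passing through the mixture of the behavior and optimal policies. We keep both comparisons and replace the estimates that support them. Geist et al. (2019) and Xu et al. (2023) study penalized returns more generally. Liu et al. (2026) analyze single-step CQL with function approximation, which we do not consider.

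**Multi-step Operators.** PQL is due to Peng and Williams (1994). Harutyunyan et al. (2016) characterize its fixed point, and Kozuno et al. (2021) prove convergence to the value of a mixture policy. Our Proposition 1 carries the conservative penalty through their fixed-point calculation.

**Value Differences.** Our telescoping identity is standard. It underlies the simulation lemma (Kearns and Singh, 2002), the performance difference lemma (Kakade and Langford, 2002), and the extended value difference lemma (Cai et al., 2020; Jin et al., 2021). The closest precedent for our use of it is Buckman et al. (2021, Appendix C.5), who compare the accumulated uncertainty penalties of two policies. Here it replaces the visitation estimates that Kim and Oh adapt from Achiam et al. (2017). None of these results is assumed in our proofs.

## 3 Preliminaries

### 3.1 Markov Decision Process

Let $\mathcal M$ be a finite Markov decision process (MDP) with action set $\mathcal A$, transition kernel $P$, mean reward $|r|\le R_{\max}$, initial distribution $d_0$, and discount factor $\gamma\in[0,1)$. A policy $\mu$ has value $V^\mu_{\mathcal M}$ and return $J_{\mathcal M}(\mu)=\mathbb E_{d_0}V^\mu_{\mathcal M}$. Let $\pi^*$ be an optimal policy. We write

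$$\mu[Q](s)=\sum_a\mu(a|s)Q(s,a),\qquad Pf(s,a)=\sum_{s'}P(s'|s,a)f(s'),$$

$$d_{\rm TV}(\mu,\nu)(s)=\frac12\sum_a|\mu(a|s)-\nu(a|s)|,\qquad \operatorname{osc}f=\max f-\min f .$$

### 3.2 Offline RL

A dataset $\mathcal D$ determines the observed states $\mathcal S(\mathcal D)$, the counts $N(s,a)$ and $N(s)$, and an empirical MDP $\widehat{\mathcal M}$ with reward $\hat r$ and kernel $\widehat P$. The empirical behavior policy is $\beta(a|s)=N(s,a)/N(s)$, which Kim and Oh denote by $\hat\pi_\beta$.

We adopt the conventions needed for their quantities to be defined. The distributions $d_0$ and $\widehat P(\cdot|s,a)$ are supported on $\mathcal S(\mathcal D)$. At those states, all policies considered, including $\pi^*$, use only observed actions, and sums range over those actions. For the sub-optimality gap only, we use $|\hat r|\le R_{\max}$, as their proof does.

For a function $g$ on $\mathcal S(\mathcal D)$, let $G^\mu g(s)$ be the expectation of $\sum_{t\ge0}\gamma^tg(s_t)$ when $\mu$ is run in $\widehat{\mathcal M}$ from $s$. The operator $G^\mu$ is linear and preserves order. By contraction, $G^\mu g$ is the unique solution $u$ of

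$$u=g+\gamma\,\mu[\widehat Pu].\tag{1}$$

With $d^\mu_{\widehat{\mathcal M}}$ the discounted state visitation distribution, put

$$\langle g\rangle_\mu=\mathbb E_{d_0}G^\mu g=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\mu_{\widehat{\mathcal M}}}\,g(s).$$

The penalty in all three theorems is the $\chi^2$-divergence

$$D_\pi(s)=\pi\!\left[\frac\pi\beta-1\right]\!(s)=\sum_a\frac{(\pi(a|s)-\beta(a|s))^2}{\beta(a|s)}\ge0.$$

### 3.3 Off-policy Operators

Fix $\lambda\in[0,1)$ and $\alpha\ge0$, and set

$$\pi_\lambda=\lambda\beta+(1-\lambda)\pi,\qquad c=\alpha(1-\lambda).$$

The empirical Bellman and PQL operators are

$$\widehat{\mathcal T}^\pi Q=\hat r+\gamma\widehat P(\pi[Q]),\qquad \widehat{\mathcal T}^{\beta,\pi}_\lambda Q=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}(\widehat{\mathcal T}^\beta)^{n-1}\widehat{\mathcal T}^\pi Q.\tag{2}$$

For a target policy $\pi$, CPQL chooses $\widehat Q_{k+1}$ to minimize

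$$\mathbb E_{s\sim\mathcal D}\Big(\tfrac12\,\beta\big[(Q-\widehat{\mathcal T}^{\beta,\pi}_\lambda\widehat Q_k)^2\big]+\alpha(\pi-\beta)[Q]\Big)(s).$$

This is a separate quadratic in each $Q(s,a)$, so

$$\widehat Q_{k+1}=\widehat{\mathcal T}^{\beta,\pi}_\lambda\widehat Q_k-\alpha(\pi/\beta-1).\tag{3}$$

## 4 Conservative PQL

### 4.1 The Fixed Point

The correction $\pi/\beta-1$ has mean zero under $\beta$. It therefore drops out of the behavior steps in a multi-step backup, which gives the critic a closed form.

**Proposition 1.** *The iteration (3) converges to a unique fixed point $\widehat Q$. Its state value $\widehat V^{\pi_\lambda}:=\pi_\lambda[\widehat Q]$ satisfies*

$$\widehat V^{\pi_\lambda}=V^{\pi_\lambda}_{\widehat{\mathcal M}}-c\,G^{\pi_\lambda}D_\pi .$$

Following Kim and Oh, let $\hat\pi$ be a maximizer of

$$F(\pi):=\mathbb E_{d_0}\widehat V^{\pi_\lambda}=J_{\widehat{\mathcal M}}(\pi_\lambda)-c\,\langle D_\pi\rangle_{\pi_\lambda}.\tag{4}$$

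### 4.2 Theoretical Analysis

The statements in this section concern the exact case $\hat r=r$, $\widehat P=P$, and are numbered as in Kim and Oh. Appendix A proves Proposition 1. Appendix B proves the theorems with sampling error.

**Theorem 1 (Lower Bound).** *For every $\alpha\ge0$ and every $\pi$, we have $\widehat V^{\pi_\lambda}\le V_{\mathcal M}^{\pi_\lambda}$ on $\mathcal S(\mathcal D)$.*

**Theorem 2 (Policy Improvement).** *The learned mixture satisfies*

$$J_{\mathcal M}(\hat\pi_\lambda)\ge J_{\mathcal M}(\beta)+c\,\langle D_{\hat\pi}\rangle_{\hat\pi_\lambda}.$$

For the sub-optimality gap, define

$$B=\frac{2\lambda R_{\max}}{1-\gamma}\big\langle d_{\rm TV}(\pi^*,\beta)\big\rangle_{\pi^*_\lambda},\qquad \tau=d_{\rm TV}(\pi^*,\hat\pi),\qquad \xi(s)=\sum_a\frac{\pi^*(a|s)+\hat\pi(a|s)}{\beta(a|s)}.$$

In this notation, Theorem 3 of Kim and Oh asserts that

$$J_{\mathcal M}(\pi^*)-J_{\mathcal M}(\hat\pi_\lambda)\le B+2c\,\Big\langle\tau\Big(\xi+\frac\gamma{1-\gamma}D_{\hat\pi}\Big)\Big\rangle_{\pi^*_\lambda}.\tag{5}$$

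Section 5 disproves (5). The correct statement involves the *future* penalty $U:=G^{\hat\pi_\lambda}D_{\hat\pi}$.

**Theorem 3 (Corrected Sub-Optimality Gap).** *The learned mixture satisfies*

$$J_{\mathcal M}(\pi^*)-J_{\mathcal M}(\hat\pi_\lambda)\le B+c\,\big\langle\tau\big(\xi+\gamma(1-\lambda)\operatorname{osc}U\big)\big\rangle_{\pi^*_\lambda}.\tag{6}$$

**Discussion of Theorem 3.** Each value of $(1-\gamma)U$ is an average of values of $D_{\hat\pi}$, so

$$(1-\gamma)\operatorname{osc}U\le\operatorname{osc}D_{\hat\pi}\le\max_sD_{\hat\pi}(s).$$

Hence (5) becomes true when $D_{\hat\pi}$ is replaced by its maximum, even with $c$ in place of $2c$. Theorem 3 also gives (5) unchanged if $\alpha=0$, if $\gamma=0$, or if $\max D_{\hat\pi}\le3\min D_{\hat\pi}$.

The published proof fails in its estimate of $\Delta_3$ (Kim and Oh, 2026, Appendix B.3). That step takes an $\ell_1$ bound for a difference of visitation distributions and inserts the weight $D_{\hat\pi}(s)$ on both sides. This is invalid because two policies may disagree at one state while the penalty is paid at a later state where they agree. The product $\tau D_{\hat\pi}$ misses such a penalty.

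## 5 Counterexample

One family of MDPs answers two questions: (i) can (5) fail, and (ii) is (6) tight?

**Theorem 4.** *Fix $\alpha>0$, $\gamma\in(0,1)$ and $\lambda\in[0,1)$. For all large integers $m$, there are a deterministic five-state MDP and a dataset covering every state-action pair such that:*

1. *the sub-optimality gap is $\alpha\gamma(1+\lambda^2)m^2+O(m)$, while the right side of (5) is $2\alpha\gamma\lambda m^2+O(m)$;*
2. *the right side of (6) is $\alpha\gamma(1+\lambda^2)m^2+O(m)$.*

*Thus (5) fails by $\alpha\gamma(1-\lambda)^2m^2+O(m)$. The implied constants depend only on $\alpha,\gamma,\lambda$.*

**Proof.** Put

$$L=\alpha(m^2+1),\qquad R=R_{\max}=(1-\gamma)L,\qquad w=\alpha(1-\lambda m^2)+\frac{2\alpha(m+1)}\gamma .$$

For large $m$ we have $|w|<L$. The MDP starts at $x$. The action columns give the reward and the next state.

| State $s$ | Action 1 | Action 2 | $\beta(1\mid s)$ |
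|---|---|---|---|
| $x$ | $0,\ y$ | $0,\ z$ | $m/(m+1)$ |
| $y$ | $R,\ z_+$ | $-R,\ z_-$ | $1/(m^2+1)$ |
| $z_+$ | $R,\ z_+$ | $R,\ z_+$ | $m/(m+1)$ |
| $z_-$ | $-R,\ z_-$ | $-R,\ z_-$ | $m/(m+1)$ |
| $z$ | $(1-\gamma)w,\ z$ | $(1-\gamma)w,\ z$ | $m/(m+1)$ |

To realize $\beta$, start $(m+1)(m^2+1)$ trajectories at $x$ and split them at $x$ and $y$ in the listed proportions. Continue each for $m+1$ steps in its absorbing state, using action 2 once. Then $\widehat{\mathcal M}=\mathcal M$. The policy $\pi^*$ that always takes action 1 is optimal, with return $\gamma L$.

*The learned policy.* We maximize the penalized value in Proposition 1 by backward induction. At absorbing states only the penalty depends on the policy, so $\hat\pi=\beta$ there. The values at $z_+,z_-,z$ are $L,-L,w$.

At $y$ and then at $x$, we maximize $\pi[q]-\alpha D_\pi$, where $q$ is the reward plus $\gamma$ times the optimal penalized value of the next state. If an action has probability $p$ under $\pi$ and $p_0$ under $\beta$, then

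$$D_\pi=\frac{(p-p_0)^2}{p_0(1-p_0)} .$$

This is strictly convex in $p$, with derivative $2/p_0$ at $p=1$. Hence $p=1$ is the unique maximizer whenever

$$q(\text{that action})-q(\text{the other action})\ge2\alpha/p_0.\tag{7}$$

At $y$, action 1 leads by $2L=2\alpha(m^2+1)$. So $\hat\pi$ takes action 1, and $D_{\hat\pi}(y)=m^2$. The true and penalized values of $\hat\pi_\lambda$ at $y$ are

$$v=L-2\alpha\lambda m^2\qquad\text{and}\qquad v-cm^2=\alpha(1-\lambda m^2).$$

At $x$, action 2 therefore leads by $\gamma\big(w-\alpha(1-\lambda m^2)\big)=2\alpha(m+1)$. So $\hat\pi$ takes action 2, and $D_{\hat\pi}(x)=m$.

*Question (i).* The mixture $\hat\pi_\lambda$ moves from $x$ to $y$ with probability $\rho=\lambda m/(m+1)$. Up to $O(1/m)$, the ratios of $L,v,w$ to $\alpha m^2$ are $1,\ 1-2\lambda,\ -\lambda$. The gap is thus

$$\gamma\big(L-\rho v-(1-\rho)w\big)=\alpha\gamma(1+\lambda^2)m^2+O(m).$$

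The policy $\pi^*_\lambda$ visits $y$ only at time 1, with probability $1-O(1/m)$. Also, $d_{\rm TV}(\pi^*,\beta)$ equals $m^2/(m^2+1)$ at $y$ and $1/(m+1)$ elsewhere. Therefore

$$B=2\lambda L\big(\gamma+O(1/m)\big)=2\alpha\gamma\lambda m^2+O(m).$$

We have $\tau(y)=0$, while $\xi\le2(m+1)$ and $D_{\hat\pi}\le m$ at all other states. So the second term of (5) is $O(m)$.

*Question (ii).* We have $U(y)=m^2$, $U(x)=m+\gamma\rho m^2$, and $U=0$ elsewhere. Thus $\operatorname{osc}U=m^2$ for large $m$. Since $\tau(x)=1$ and $\tau\le1/(m+1)$ elsewhere, $\langle\tau\rangle_{\pi^*_\lambda}=1+O(1/m)$. The right side of (6) is

$$B+\alpha\gamma(1-\lambda)^2m^2+O(m)=\alpha\gamma(1+\lambda^2)m^2+O(m).\qquad\blacksquare$$

For instance, when $(\alpha,\gamma,\lambda,m)=(1,\tfrac12,0,20)$, the gap is $158$ and the right side of (5) is below $85$.

The failure does not depend on how $\hat\pi$ is selected. For $\lambda>0$, every mixture reaches every state, so the maximizer is unique. For $\lambda=0$, giving each state a small initial probability makes it unique. The strict violation persists because both sides are linear in $d_0$.

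The finite-sample version of (5) fails as well. Repeating the dataset leaves $\beta$ and $\hat\pi$ unchanged and sends its additional error terms to zero.

## 6 Conclusion

The fixed point of CPQL is a penalized value of a mixture policy, and its guarantees follow from this fact by telescoping. The published sub-optimality bound holds for all MDPs exactly when $\alpha\gamma=0$. In general, the bound must account for penalties paid after the policies diverge, as (6) does. Like the original theorems, our results concern the tabular fixed point and the maximizer of (4). They do not bear on the experimental findings of Kim and Oh.

## A Proof of Technical Lemmas

**Proof of Proposition 1.** The operator in (2) is an average of $\gamma$-contractions in the supremum norm. So (3) converges to a unique fixed point $\widehat Q$. The limit is the same with varying targets $\pi_k\to\pi$, since then $\|\widehat Q_{k+1}-\widehat Q\|_\infty\le\gamma\|\widehat Q_k-\widehat Q\|_\infty+o(1)$.

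Put $Y=\widehat{\mathcal T}^{\beta,\pi}_\lambda\widehat Q$. Then $\widehat Q=Y-\alpha(\pi/\beta-1)$, and hence $\beta[Y]=\beta[\widehat Q]$. Separating the term $n=1$ in (2), and using that $\widehat{\mathcal T}^\beta$ is affine, gives

$$Y=(1-\lambda)\widehat{\mathcal T}^\pi\widehat Q+\lambda\widehat{\mathcal T}^\beta Y=\hat r+\gamma\widehat P\,\widehat V^{\pi_\lambda}.$$

Averaging $\widehat Q=Y-\alpha(\pi/\beta-1)$ under $\pi_\lambda$ now yields

$$\widehat V^{\pi_\lambda}=\pi_\lambda[\hat r]-cD_\pi+\gamma\,\pi_\lambda[\widehat P\,\widehat V^{\pi_\lambda}].$$

This is (1) with $g=\pi_\lambda[\hat r]-cD_\pi$, which proves the formula. $\blacksquare$

**Lemma 1 (Telescoping).** *For any policy $\mu$ and state functions $f,g$,*

$$G^\mu g-f=G^\mu\big(g+\gamma\mu[\widehat Pf]-f\big).$$

**Proof.** Subtract $f$ from (1). The function $G^\mu g-f$ then solves (1) with $g$ replaced by $g+\gamma\mu[\widehat Pf]-f$. $\blacksquare$

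We call $g+\gamma\mu[\widehat Pf]-f$ the *residual*. For sampling error we use the concentration assumption of Kim and Oh. As in their proofs, it holds simultaneously over observed pairs.

**Assumption 1.** With probability at least $1-\delta$, all observed $(s,a)$ satisfy

$$|\hat r(s,a)-r(s,a)|\le\frac{C_r^\delta}{\sqrt{N(s,a)}},\qquad\|\widehat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\frac{C_P^\delta}{\sqrt{N(s,a)}}.$$

Lemma 2 and Appendix B hold on this event, for all policies at once. Define

$$C=C_r^\delta+\frac{\gamma R_{\max}C_P^\delta}{1-\gamma},\qquad e_\mu(s)=C\sum_a\frac{\mu(a|s)}{\sqrt{N(s,a)}},\qquad\varepsilon(\mu)=\langle e_\mu\rangle_\mu .$$

The exact case is $C=0$.

**Lemma 2 (Sampling Error).** *We have $|V^\mu_{\widehat{\mathcal M}}-V^\mu_{\mathcal M}|\le G^\mu e_\mu$ on $\mathcal S(\mathcal D)$, and hence $|J_{\widehat{\mathcal M}}(\mu)-J_{\mathcal M}(\mu)|\le\varepsilon(\mu)$.*

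**Proof.** Apply Lemma 1 with $g=\mu[\hat r]$ and $f=V^\mu_{\mathcal M}=\mu[r+\gamma Pf]$. The residual is $\mu[\hat r-r+\gamma(\widehat P-P)f]$. Its absolute value is at most $e_\mu$, because $|f|\le R_{\max}/(1-\gamma)$. $\blacksquare$

To recover the error terms as Kim and Oh write them, put $b(s)=C\sqrt{|\mathcal A|/N(s)}$. Since $N(s,a)=N(s)\beta(a|s)$, the Cauchy–Schwarz inequality gives $e_\pi\le b\sqrt{1+D_\pi}$. As $e_\mu$ is linear in $\mu$ and $D_\beta=0$,

$$\varepsilon(\pi)\le\big\langle b\sqrt{1+D_\pi}\big\rangle_\pi,\qquad\varepsilon(\pi_\lambda)\le\Big\langle b\big(\lambda+(1-\lambda)\sqrt{1+D_\pi}\big)\Big\rangle_{\pi_\lambda}.\tag{8}$$

## B Proof of Theorems

Setting $C=0$ in the following statements gives those of Section 4.2.

### B.1 Theorem 1

**Theorem 1 (with sampling error).** *If $cD_\pi\ge e_{\pi_\lambda}$ on $\mathcal S(\mathcal D)$, then $\widehat V^{\pi_\lambda}\le V^{\pi_\lambda}_{\mathcal M}$ there. In particular, it suffices that*

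$$\alpha\ge\frac C{1-\lambda}\,\max_{(s,a)\in\mathcal D}\frac1{\sqrt{N(s,a)}}\,\max_{s\in\mathcal S(\mathcal D)}\frac1{D_\pi(s)} .$$

**Proof.** By Proposition 1 and Lemma 2,

$$\widehat V^{\pi_\lambda}-V^{\pi_\lambda}_{\mathcal M}\le G^{\pi_\lambda}(e_{\pi_\lambda}-cD_\pi)\le0.$$

The threshold suffices because $e_{\pi_\lambda}\le C\max N(s,a)^{-1/2}$. $\blacksquare$

### B.2 Theorem 2

**Theorem 2 (with sampling error).**

$$J_{\mathcal M}(\hat\pi_\lambda)-J_{\mathcal M}(\beta)\ge c\,\langle D_{\hat\pi}\rangle_{\hat\pi_\lambda}-\varepsilon(\hat\pi_\lambda)-\varepsilon(\beta).$$

**Proof.** Since $\beta_\lambda=\beta$ and $D_\beta=0$, the inequality $F(\hat\pi)\ge F(\beta)$ reads

$$J_{\widehat{\mathcal M}}(\hat\pi_\lambda)-J_{\widehat{\mathcal M}}(\beta)\ge c\,\langle D_{\hat\pi}\rangle_{\hat\pi_\lambda}.$$

Apply Lemma 2 to both returns. $\blacksquare$

Substituting (8) gives the finite-sample bound of Kim and Oh, except that the last term is $\langle b\rangle_\beta$ where they have $\langle b\rangle_{\hat\pi_\lambda}$. Appendix C shows that their version can fail.

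### B.3 Theorem 3

**Theorem 3 (with sampling error).** *Inequality (6) holds after adding $\varepsilon(\pi^*)+\varepsilon(\hat\pi_\lambda)$ to its right side.*

By (8), these two terms are at most the corresponding terms of Kim and Oh.

**Proof.** By Lemma 2, it suffices to prove (6) for returns in $\widehat{\mathcal M}$. We use the inequality

$$|(\mu-\nu)[h](s)|\le d_{\rm TV}(\mu,\nu)(s)\,\operatorname{osc}h(s,\cdot),\tag{9}$$

which follows by subtracting from $h(s,\cdot)$ the midpoint of its range.

First apply Lemma 1 with $\mu=\pi^*_\lambda$, $g=\mu[\hat r]$ and $f=V^{\pi^*}_{\widehat{\mathcal M}}$. Put $q=\hat r+\gamma\widehat Pf$, so that $f=\pi^*[q]$ and $|q|\le R_{\max}/(1-\gamma)$. The residual is $\lambda(\beta-\pi^*)[q]$, and (9) gives

$$J_{\widehat{\mathcal M}}(\pi^*)-J_{\widehat{\mathcal M}}(\pi^*_\lambda)\le B.\tag{10}$$

Next apply Lemma 1 with the same $\mu$, but with $g=D_{\pi^*}$ and $f=U=D_{\hat\pi}+\gamma\hat\pi_\lambda[\widehat PU]$. The residual is

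$$D_{\pi^*}-D_{\hat\pi}+\gamma(1-\lambda)(\pi^*-\hat\pi)[\widehat PU]=(\pi^*-\hat\pi)\Big[\frac{\pi^*+\hat\pi}\beta+\gamma(1-\lambda)\widehat PU\Big].$$

Since $0\le(\pi^*+\hat\pi)/\beta\le\xi$, inequality (9) bounds it by $\tau(\xi+\gamma(1-\lambda)\operatorname{osc}U)$. Together with $F(\hat\pi)\ge F(\pi^*)$, this yields

$$
\begin{aligned}
J_{\widehat{\mathcal M}}(\pi^*_\lambda)-J_{\widehat{\mathcal M}}(\hat\pi_\lambda)
&\le c\,\big(\langle D_{\pi^*}\rangle_{\pi^*_\lambda}-\langle D_{\hat\pi}\rangle_{\hat\pi_\lambda}\big)\\
&\le c\,\big\langle\tau\big(\xi+\gamma(1-\lambda)\operatorname{osc}U\big)\big\rangle_{\pi^*_\lambda}.
\end{aligned}
$$

Adding (10) finishes the proof. $\blacksquare$

## C Sampling Error of the Behavior Policy

Under Assumption 1, Kim and Oh (2026, Appendix B.2) assert that with probability at least $1-\delta$,

$$J_{\mathcal M}(\hat\pi_\lambda)-J_{\mathcal M}(\beta)\ge c\,\langle D_{\hat\pi}\rangle_{\hat\pi_\lambda}-\Big\langle b\big(1+\lambda+(1-\lambda)\sqrt{1+D_{\hat\pi}}\big)\Big\rangle_{\hat\pi_\lambda}.\tag{11}$$

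This can fail when $\hat\pi$ avoids a poorly sampled state that $\beta$ visits.

**Proposition 2.** *Let $\gamma\in(0,1)$, $0\le\lambda\le1/4$ and $\alpha=\gamma/4$. There are an MDP and a data collection scheme for which Assumption 1 holds surely and (11) fails with probability at least $1/4$.*

**Proof.** From the initial state $x$, action 1 leads to $y$ and action 2 leads to $z$. Both actions lead from $y$ to $z$, and $z$ is absorbing. At $y$, each action pays $-1$ or $3$ with equal probability, independently across samples. All other rewards are zero.

Collect $n\ge2$ trajectories that take action 1 at $x$. Continue two of them for one more step, using each action at $y$ once, and stop the others on reaching $y$. Collect $n$ further trajectories that take action 2 at $x$ and then each action once at $z$. Thus $N(x,a)=N(z,a)=n$ and $N(y,a)=1$, so $\beta$ is uniform. Assumption 1 holds surely with $C_r^\delta=2$ and $C_P^\delta=0$.

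With probability $1/4$, both rewards observed at $y$ equal $-1$. On this event, $\hat\pi=\beta$ at $y$ and $z$. (When $\lambda=0$, the choice at $y$ is immaterial.) In $\widehat{\mathcal M}$, action 2 at $x$ leads by $\gamma=4\alpha$, so $\hat\pi$ selects it by (7).

The true mean reward at $y$ is $1$, so the left side of (11) is $-(1-\lambda)\gamma/2$. We have $D_{\hat\pi}(x)=1$, $b(y)=2$ and $b(x)=b(z)=2/\sqrt n$, and $\hat\pi_\lambda$ reaches $y$ with probability $\lambda/2$. The right side is therefore

$$(1-\lambda)\gamma/4-2\lambda\gamma-O(n^{-1/2}).$$

It exceeds the left side by $\gamma(3-11\lambda)/4-O(n^{-1/2})$, which is positive for large $n$. $\blacksquare$

This example uses truncated trajectories, which Assumption 1 permits. We make no claim about (11) under additional restrictions on data collection.
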